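# The Price of Growing Trees On-Line: A Horizon-Times-Depth Lower Bound for Reinforcement Learning with Polynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based stochastic factorization (TBSF) turns fitted Q-iteration with trees (FQIT) into an on-line method, but its analysis requires the trees to be frozen. We show what can be lost when the trees have to be learned. For every constant $c\ge3$ and all large $d$, we construct episodic problems with $kd$ binary features and horizon $8\le H\le d$ whose optimal value functions are trees of depth $k\le\log_2 d$. The depth can be any multiple of a constant that depends on $c$. FQIT, greedily refitting at each iteration one tree shared by the actions, finds an optimal policy from $n$ episodes, where $n$ is a polynomial in $d$ larger than $d^c$. Any algorithm with $d^c$ bits of memory that makes $p\le d^c$ passes over $N$ episodes needs $pN=\Omega(Hkn)$ to obtain half of the optimal return. An algorithm with $d^3$ bits matches this bound for every $N$ between $n$ and $Hkn$. In particular, on these problems on-line learning needs $\Theta(Hk)$ times the data that suffices for FQIT, however the learner explores or represents its model. The hidden constants depend on $c$.

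## 1 Introduction

Fitted Q-iteration with trees (FQIT) learns a decision policy by solving a sequence of regression problems on one set of transitions (Ernst, Geurts, and Wehenkel 2005). Each iteration builds new trees, so the data must be kept and read many times. Barreto (2014) showed that rereading can be avoided when the structure of the trees is frozen. The resulting algorithm, tree-based stochastic factorization (TBSF), maintains transition counts between leaves and discards the data.

Freezing the trees is a real restriction. In Barreto's experiments FQIT benefited from refitting them, and on the HIV domain TBSF was given ten to twenty times more data to become competitive. That paper closes by proposing the study of an adaptive TBSF, whose trees grow as data arrive. This raises a question that does not depend on any particular growth rule: can an on-line learner find good trees from about as much data as FQIT?

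One way to imitate FQIT on-line is to spend a new batch of episodes on each level of each tree. With $H$ iterations and depth $k$, this multiplies the amount of data by $Hk$. One would hope to do much better by growing many trees at once, or by keeping statistics for many candidate splits.

We prove that, on a suitable family of problems, no such strategy saves more than a constant factor if its memory is a fixed polynomial in the number of features. The loss is linear in the horizon even for trees of constant size. We also determine the whole trade-off between on-line and batch learning on this family: passes over the data and fresh episodes can be exchanged, but their product cannot be reduced. The result is asymptotic, and it relies on weak signals, so that the learner cannot simply store its data.

## 2 Reinforcement Learning

We consider episodic Markov decision processes (MDPs) with horizon $H$ and discount factor $\gamma\in(0,1]$. A state is a pair $(t,x)$, where the *stage* $t$ is the number of remaining decisions and $x$ is a vector of features in $\{-1,1\}$. An episode visits $x_H,x_{H-1},\dots,x_0$ and ends with a known payoff $V_0(x_0)$. There are two actions, $0$ and $1$. A policy $\pi$ gives the probability $\pi_t(x)$ of choosing action 1. We write $J(\pi)$ for its expected discounted return and $J^*$ for the optimal return.

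A *$(p,N,S)$-learner* makes $p$ passes over $N$ episodes, in the order in which they were generated, and then outputs a policy. Between consecutive episodes it retains at most $S$ bits. Its computation is otherwise unrestricted, and it has free access to its position in the data and to a random string. The learner is *on-line* if $p=1$, in which case it may also choose the actions. When $p>1$ the actions are drawn uniformly at random.

Any adaptive version of TBSF that collects complete episodes is an on-line learner in this sense, with $S$ the size of its trees, model and buffer.

## 3 Fitted Q-Iteration

Starting from $\hat V_0=V_0$, iteration $t$ of fitted Q-iteration regresses the targets

$$Y=r_t+\gamma\hat V_{t-1}(x_{t-1})$$

on $(x_t,a_t)$. This gives $\hat Q_t$ and $\hat V_t=\max_a\hat Q_t(\cdot,a)$. When the regressor is a tree, $\hat Q_t(x,a)$ is the mean target of action $a$ in the leaf containing $x$.

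Barreto (2014) assumes that the trees are frozen (Assumption (i) there) and, in the experiments with TBSF, that all actions share them (Assumption (iv)). With a single frozen and shared tree, TBSF reproduces FQIT exactly. We keep the single shared tree and drop only the requirement that it be frozen.

### Refitting the Trees

We choose splits by relative variance reduction, the score of Geurts, Ernst, and Wehenkel (2006), summed over the actions. Consider a node and a feature not yet fixed in it. Among the samples of action $a$ in the node, let $h^a_\pm$ be the fractions in which the feature equals $\pm1$. Let $m^a_\pm$ be the corresponding mean targets, and $v^a$ the empirical variance of the targets in the node. The score is

$$\sum_{a\in\{0,1\}}\frac{h_+^a h_-^a\,(m_+^a-m_-^a)^2}{v^a},\tag{1}$$

with undefined terms set to zero.

> **Algorithm 1** Level-wise FQIT
>
> **Input:** $\lfloor N/n\rfloor$ batches of $n$ episodes, read cyclically; depth $k$
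> **Output:** the greedy policy of $\hat Q_1,\dots,\hat Q_H$
>
> **for** $t=1,\dots,H$ **do**
> 1. Start a tree with one node.
> 2. Repeat $k$ times: read the next batch, accumulate the statistics in (1), and split every leaf on its best feature.
> 3. Set $\hat Q_t$ to the mean targets of the last batch in each leaf, and $\hat V_t\leftarrow\max_a\hat Q_t(\cdot,a)$.

When $N=n$, Algorithm 1 is FQIT with a greedily refitted shared tree, and makes $Hk$ passes. When $N=Hkn$ it is on-line. Using fresh examples for deeper nodes is the idea behind Hoeffding trees (Domingos and Hulten 2000).

### Learning with Limited Memory

Limited memory is known to increase the amount of data needed to learn parities (Raz 2016; Kol, Raz, and Tal 2017), also with several passes (Lyu et al. 2023). Ta and Vu (2026) give nearly tight memory bounds for computing one split of a tree from a worst-case stream. Chiplunkar et al. (2022) bound the memory needed to follow paths in almost random-order graph streams.

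The result closest to ours is due to Dagan and Shamir (2018). Suppose that one of $M$ parities has a bias $\rho$ that is polynomially small in $M$. They show that identifying it requires $pNS=\tilde\Omega(M/\rho^2)$. We use weak parities for the same reason as they do, but their theorem does not separate on-line learners from FQIT. It charges only for the product $pN$, and a greedy tree does not find an isolated parity either.

Our problems must be *easy* for FQIT, with little memory. We therefore chain many parities so that each becomes easy once its predecessor is known, and prove that these discoveries cannot overlap in time. The chain borrows from pointer chasing (Nisan and Wigderson 1993) and from staircase functions (Abbe et al. 2021). What is specific to reinforcement learning is that the Bellman update carries the chain from one tree to the next.

## 4 Problems with Chained Keys

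Fix an integer $c\ge3$ and let $w=48c$. We need two assumptions:

**(a)** $d$ is sufficiently large in terms of $c$, and $1\le H\le d$.

**(b)** The depth is $k=wb$ for an integer $b\ge1$, and $2^k\le d$.

Constants in asymptotic notation may depend on $c$, but not on $d$, $H$, $k$ or $\gamma$. Define

$$M=d^w,\qquad \rho=M^{-3},\qquad \rho_j=2^{wj/2}\rho,\qquad \Delta=4^k\rho .$$

### Keys and Trees

The $kd$ features are divided into $b$ *levels*, each made of $w$ blocks of $d$ features. A *key* of level $j$ selects one feature from each block of that level, so it has $M$ possible values. For such a value $u$, let $\chi_u(x)$ be the product of the selected features and $\sigma_u(x)$ their sum.

Each stage $t\ge1$ has a hidden tree, which reads $w$ features at each level. The features read at level $j$ are given by a key $\kappa=(t,j,v)$ with value $u_\kappa$. Here $v$ is the string of signs read at levels $1,\dots,j-2$, and is empty if $j\le2$. It is important that the signs read at level $j-1$ play no role in choosing this key.

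Let $1_\kappa(x)$ indicate that $x$ uses key $\kappa$. The tree has depth $k$, and we call its $2^k$ leaves *cells*. There are at most $H2^k\le d^2$ keys in total.

Let $\chi_{t,j}(x)$ and $\sigma_{t,j}(x)$ be the product and the sum of the features read at level $j$ of stage $t$, with $\chi_{t,0}=1$. Define

$$\psi_t=\chi_{t,b},\qquad g_t=\sum_{j=1}^b\rho_j\,\chi_{t,j-1}\,\sigma_{t,j}.\tag{2}$$

Let $\psi_0$ be the first feature. Under the uniform distribution, $\psi_t$ and $g_t$ have mean zero. Also, $|g_t|\le k2^{k/2}\rho\le\Delta$.

### Dynamics

The initial vector $x_H$ is uniform. For both actions,

$$P(x_{t-1}=x'\mid x_t=x)=2^{-kd}\bigl(1+g_t(x)\psi_{t-1}(x')\bigr).\tag{3}$$

Action 0 pays nothing. Action 1 pays $y_t\in\{-1,1\}$, which has mean $\Delta\psi_t(x_t)$ and is drawn independently of the transition. The terminal payoff is $V_0=\Delta\psi_0/2$.

Every $x_t$ is marginally uniform, so

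$$J(\pi)=\Delta\sum_{t=1}^H\gamma^{H-t}\,E_x[\pi_t(x)\psi_t(x)],\qquad J^*=\frac\Delta2\sum_{t=1}^H\gamma^{H-t}.\tag{4}$$

It is optimal to choose action 1 exactly when $\psi_t(x)=1$. The optimal action values are constant on each cell.

To see why FQIT succeeds, suppose that $\hat V_{t-1}$ is close to a constant plus $\Delta\psi_{t-1}/2$. By (3), the mean target of action 0 then varies with $x$ as $g_t(x)$ does. The first term of $g_t$ exposes the features of level 1. Splitting on them makes $\chi_{t,1}$ constant in each node, which exposes level 2, and so on. Once the tree is complete, the rewards reveal $\psi_t$, which passes through $\hat V_t$ to the next iteration.

The growth of $\rho_j$ offsets the shrinking of the nodes, so every level requires about $\rho^{-2}\log d$ episodes. A learner that wants to work ahead has to guess among $M$ parities.

## 5 Theoretical Analysis

Throughout this section Assumptions (a) and (b) hold. Let $n=\lceil\Lambda\rho^{-2}\ln d\rceil$, where $\Lambda$ is a sufficiently large absolute constant. Our first result shows that FQIT solves these problems from $n$ episodes.

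**Proposition 1.** *For any values of the keys and any $N\ge n$, Algorithm 1, run on episodes with uniformly random actions, returns an optimal policy with probability at least $1-1/d$. It makes $\lceil Hk/\lfloor N/n\rfloor\rceil$ passes. The same holds if each $\hat V_t$ is rounded to a multiple of $2^{-k}\Delta/4$, and the algorithm then needs at most $d^3$ bits.*

The next proposition is our main result.

**Proposition 2.** *There is a constant $C$, depending only on $c$, with the following property. If the keys are independent and uniform, then the policy $\pi$ returned by any $(p,N,S)$-learner with $p,S\le d^c$ satisfies*

$$\frac{E[J(\pi)]}{J^*}\le C\,\frac{pN}{Hkn}+\frac2H+\frac1d .$$

*This holds even if the learner observes $y_t$ when it does not choose action 1.*

Both proofs are in the supplementary material below. Together the propositions give the trade-off.

**Corollary.** *Let $H\ge8$ and $p,S\le d^c$. A $(p,N,S)$-learner whose expected return is at least $J^*/2$ for all values of the keys has $pN=\Omega(Hkn)$. For every $n\le N\le Hkn$, Algorithm 1 meets this requirement with $S=d^3$ and $pN\le3Hkn$.*

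Thus an adaptive TBSF with $d^c$ bits needs $\Omega(Hk)$ times the data that suffices for FQIT. This is so for any number of trees, any rule for growing them, and any exploration policy. The memory allowed can be any fixed power of the size of the hidden trees' description. Taking $k=w$ and $H=d$ gives a loss linear in the number of features, although each hidden tree has constant size.

The loss is entirely due to learning the structure. If the hidden trees are given, TBSF computes FQIT's leaf values in one pass, and the last step of the proof of Proposition 1 shows that $n$ episodes suffice.

The results have some limits:

- The constant $C$ is exponential in $c$, and we have not tried to optimize it.
- The sample size $n=d^{\Theta(c)}$ exceeds the memory. This is unavoidable, since a learner able to store $n$ episodes can run FQIT.
- Proposition 1 concerns a shared tree with the score (1). We make no claim about fitting a separate tree to each action.
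- Proposition 2 does not cover random access to stored data, or a simulator that can be reset to chosen states.

## 6 Conclusion

With a frozen shared tree, TBSF removes FQIT's repeated passes over the data at no statistical cost. We showed that this cannot be extended in general to trees that must be learned with polynomial memory. On the problems constructed here, the product of passes and episodes must be of order $Hkn$, and FQIT and its simplest on-line imitation lie at the two ends of this trade-off.

A guarantee that an adaptive TBSF matches FQIT's use of data must therefore exclude problems in which each discovery is needed to make the next one. Finding natural conditions that do so, and deciding whether random access to a replay buffer helps, are open questions.

---

# Supplementary Material

We write $U$ for the uniform distribution on the space under discussion, and $U(\varphi)$ for the uniform mean of $\varphi$.

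## A. Proof of Proposition 1

Fix the keys and let $\delta=1/100$.

**Population means.** A *proper node* of stage $t$ and level $j$ is obtained by fixing the signs read at levels $1,\dots,j-1$ and fewer than $w$ of the signs read at level $j$. An unfixed feature is *useful* if it is read at level $j$, and *useless* otherwise.

Splitting a proper node on any unfixed feature gives two *halves*, each of probability at least $2^{-wj}$. If the feature is useful, the halves are proper nodes or cells. We claim the following.

> **(A)** The means of $g_t$ on the two halves differ by $2\rho_j$ in absolute value for a useful feature, and are equal for a useless one. For a useless feature, $\psi_t$ has mean zero on both halves.

Consider the term of (2) with index $j'$. If $j'<j$, it is constant on the node. If $j'=j$, it is $\pm\rho_j\sigma_{t,j}$, which gives the stated difference.

If $j'>j$, condition also on all features of levels at most $j'-2$. This determines the keys used at levels $j'-1$ and $j'$. The factors $\chi_{t,j'-1}$ and $\sigma_{t,j'}$ are now independent and have mean zero. Fixing one more feature affects at most one of them, so their product still has mean zero.

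Finally, a useless split leaves at least one factor of $\psi_t$ free. This proves (A).

**Concentration.** Consider a batch used at iteration $t$, an action, and a half of a proper node of stage $t$ and level $j$. We require two things of the samples with that action in that half.

1. Their number is within a factor $1\pm0.1$ of its expectation.
2. Each of the following has empirical mean within $\delta\rho_j$ of its conditional expectation: $y_t$ (for action 1), $\psi_{t-1}(x_{t-1})$, and, if $t>1$, the indicator that $x_{t-1}$ lies in any given cell of stage $t-1$.

The expected number of samples is at least $n2^{-wj}/2\ge\Lambda\ln d/(2\rho_j^2)$. Each stage has at most $2\cdot3^k\le d^2$ proper nodes, so there are at most $d^6$ requirements in total. By the Chernoff and Hoeffding bounds, all hold with probability at least $1-1/d$ when $\Lambda$ is a large absolute constant. Assume that they do.

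**Induction.** We show that

$$\hat V_t=C_t+\tfrac\Delta2(\psi_t+e_t),\qquad |e_t|\le2^{-k},\tag{5}$$

where $C_t$ is a constant and $e_t$ is constant on each cell of stage $t$. This holds for $t=0$ with $e_0=0$.

Assume (5) for $t-1$, and put $W=(\psi_{t-1}+e_{t-1})(x_{t-1})$. Up to the constant $\gamma C_{t-1}$, the target is $\gamma\Delta W/2$ for action 0 and $y_t+\gamma\Delta W/2$ for action 1.

By (3) and requirement 2, the empirical mean of $W$ on a half of level $j$ is within $2\delta\rho_j$ of

$$U(e_{t-1})+\alpha\,E[g_t\mid\text{half}],\qquad \alpha=1+U(e_{t-1}\psi_{t-1})\in[\tfrac12,\tfrac32].\tag{6}$$

Indeed, $\psi_{t-1}$ contributes an error of at most $\delta\rho_j$, and each of the $2^k$ cells contributes at most $2^{-k}\delta\rho_j$ through $e_{t-1}$. This bound is uniform over $e_{t-1}$, so it does not matter that $e_{t-1}$ may depend on the same data.

The score (1) is unchanged by an affine rescaling of either action's targets. We may therefore take them to be $W$ and $y_t+\gamma\Delta W/2$. Each is a sign with empirical mean at most $2\Delta$ in absolute value, plus a perturbation of size at most $\max(2^{-k},\Delta)$. Its empirical variance in a proper node thus lies in $[1/2,2]$. By requirement 1, $h_+^ah_-^a\in[0.24,0.25]$.

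For a useful feature, (A) and (6) show that the two means for action 0 differ by at least $(1-4\delta)\rho_j$. Its score is therefore at least $0.1\rho_j^2$. For a useless feature, the two means differ by at most $4\delta\rho_j$ for each action. Its score is at most $16\delta^2\rho_j^2<0.1\rho_j^2$. Every split is therefore useful, and the leaves of the fitted tree are the cells.

**Leaf values.** Each cell is a half of level $b$. By (6) and $|g_t|\le\Delta$, there is a constant $C'$ such that

$$|\hat Q_t(x,a)-C'-a\Delta\psi_t(x)|\le\Delta^2+2\delta\rho_b\le2^{-k}\Delta/4 .$$

Here we used $\rho_b=2^{-3k/2}\Delta$ and $\Delta\le d^2M^{-3}$. Hence the greedy action is optimal, and (5) holds with $|e_t|\le2^{-k}/2$. Rounding adds at most $2^{-k}/4$ to this bound, which completes the induction.

**Resources.** The algorithm reads $Hk$ batches, which gives the number of passes. It stores $O(2^kkd)$ counts and sums for the current level, and $O(H2^k)$ numbers for the finished trees. With rounding, the statistics in (1) are determined by counts and by sums of $y_t$, $\hat V_{t-1}$, $\hat V_{t-1}^2$ and $y_t\hat V_{t-1}$. Each takes $O(\log d)$ bits, so the total is $O(d^2\log^2d)\le d^3$. ∎

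## B. Proof of Proposition 2

We give the learner the full record $z=(x_H,\dots,x_0,y_H,\dots,y_1)$ of each episode. These records are i.i.d. and do not depend on the actions, so the learner can simulate any permitted exploration. By averaging, we may fix its random string and assume that it is deterministic.

The plan is to divide the computation into rounds and the keys into layers, and to show that the learner advances by at most one layer per round.

### Signals and layers

The density of $z$ relative to $U$ is

$$f(z)=\prod_{t=1}^H\bigl(1+g_t(x_t)\psi_{t-1}(x_{t-1})\bigr)\bigl(1+\Delta y_t\psi_t(x_t)\bigr).\tag{7}$$

Place key $\kappa=(t,j,v)$ in *layer* $(t-1)b+j$. There are $K=Hb\le d^2$ layers. Define the *signal* of $\kappa$ by

$$s_\kappa=1_\kappa(x_t)\,\chi_{u_\kappa}(x_t)\cdot
\begin{cases}
\rho_{j+1}\,\sigma_{t,j+1}(x_t)\,\psi_{t-1}(x_{t-1}),&j<b,\\
\Delta y_t+\rho_1\sigma_{t+1,1}(x_{t+1}),&j=b.
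\end{cases}$$

The last summand is omitted when $t=H$. We add one signal in layer 0, namely $s_0=\rho_1\sigma_{1,1}(x_1)\psi_0(x_0)$.

Every nonconstant term in the factors of (7) belongs to exactly one signal. When $j=b$, the two summands lie in different factors. For a set $E$ of signals, let $f_E$ be (7) with only the terms from $E$ retained.

Each $f_E$ is a probability density. To see this, average over the $y_t$ and then over $x_0,x_1,\dots$ in turn; every retained term has mean zero in the variable being averaged.

Let $\beta=2H\Delta$, so that $\beta\le2d^3\rho\le M^{-2}$. At any $z$, the absolute values of all terms sum to at most $\beta$. Since $e^\beta-1-\beta\le\beta^2$, for $s_\kappa\notin E$ we have

$$|s_\kappa|\le\beta,\qquad|f_E-1|\le2\beta,\qquad|f_{E\cup\{s_\kappa\}}-f_E-s_\kappa|\le2\beta^2.\tag{8}$$

Let $f^{(r)}$ retain the signals of the layers below $r$. We use two properties of the construction.

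> **(B1)** Fix all keys except $\kappa=(t,j,v)$. The $M$ versions of $s_\kappa$ obtained by varying $u_\kappa$ have mean zero and are orthogonal under $U$.

Indeed, each is $\chi_{u_\kappa}(x_t)$ times one common function that does not involve the level-$j$ features of $x_t$. This is where we use that the key at level $j+1$ ignores the signs read at level $j$.

> **(B2)** The density $f^{(r)}$ depends only on keys in layers at most $r$. It depends on a key $\kappa=(t,j,v)$ of layer $r$ only through the term
> $$\xi_\kappa=\rho_j\,1_\kappa(x_t)\,\sigma_{u_\kappa}(x_t)\,\chi_{t,j-1}(x_t)\,\psi_{t-1}(x_{t-1})$$
> in the transition factor of stage $t$.

Deleting $\xi_\kappa$ leaves a probability density $f^-$ that does not depend on $u_\kappa$ and satisfies $|f^--1|\le2\beta$. Let $F\ge1-\beta$ be what remains of that transition factor, so that $f^{(r)}/f^-=1+\xi_\kappa/F$. Since $U(1_\kappa)\le2^{-w(j-2)}$,

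$$E_{f^-}\bigl[(f^{(r)}/f^-)^2\bigr]\le1+2U(\xi_\kappa^2)\le1+2w4^w\rho^2.\tag{9}$$

### Transcripts and rounds

Group the episodes into $B=\lceil N/M\rceil$ *chunks* of size $M$, padding with episodes that the learner ignores. A *step* reads one chunk. The *transcript* lists the memory contents after each of the $pB$ steps.

A *round* consists of

$$q=\left\lfloor\frac{\ln d}{4^{w+1}M\rho^2}\right\rfloor$$

consecutive steps, except that the last round may be shorter. Since $q\ge p$, the number $R$ of rounds satisfies

$$\frac RK\le\frac{pN}{qMK}+\frac2K\le C\frac{pN}{Hkn}+\frac2H,\qquad C=2w4^{w+1}(\Lambda+1).\tag{10}$$

It suffices to prove $E[J(\pi)]/J^*\le R/K+1/d$. This is trivial if $R>K$, so assume $R\le K$. Then

$$pB\beta^2\le Kq\beta^2\le d^9/M.\tag{11}$$

The inputs that produce a given transcript prefix $\omega$ form a product set $\prod_iA_i(\omega)$, with one factor per chunk. This is the rectangle property of communication protocols, used for estimation problems by Braverman et al. (2016), among others. Let $A^\tau$ be the factor of the chunk read at step $\tau$, just after that step.

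For a set $A$ of possible contents $(z_1,\dots,z_M)$ of a chunk, define

$$G(s,A)=E_U\Bigl[\sum_{m=1}^Ms(z_m)\Bigm|A\Bigr],\qquad \Phi_\kappa(\tau)=\sum_{\tau'\le\tau}G(s_\kappa,A^{\tau'})^2 .$$

The quantity $\Phi_\kappa$ measures how closely the learner has been tracking the signal of $\kappa$. Set $\eta=M^{-1/4}$.

The first lemma says that few candidate signals can be tracked at once. It is a version of the level-1 inequality (see O'Donnell 2014).

**Lemma 1.** *Fix all keys except $\kappa$. For every nonempty $A$, the average of $G(s_\kappa,A)^2$ over $u_\kappa$ is at most $\beta^2(1+\ln(1/U(A)))^2$.*

*Proof.* Write $s_u$ for the version of $s_\kappa$ with $u_\kappa=u$. For a unit vector $\theta\in\mathbb R^M$, let $Z=\sum_u\theta_us_u/(\beta\sqrt M)$. By (8) and (B1), we have $|Z|\le1$, $U(Z)=0$ and $U(Z^2)\le1/M$.

Thus $U(e^Z)\le1+1/M$, and $E_U\exp(\sum_mZ(z_m))\le e$. Jensen's inequality gives $G(Z,A)\le1+\ln(1/U(A))$. Take $\theta$ proportional to $(G(s_u,A))_u$ and square. ∎

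The second lemma says that a signal which is not tracked can be removed.

**Lemma 2.** *Fix all keys, a key $\kappa$, and a set $I$ of chunks. Under each of two laws $P$ and $P'$, let the chunks be independent, each consisting of i.i.d. episodes from some $f_E$. Suppose that $P'$ differs from $P$ only in adding $s_\kappa$ in the chunks of $I$. Let $\omega$ be the transcript cut at a stopping time, and suppose that always*

$$\sum_{i\in I}G(s_\kappa,A_i(\omega))^2\le2\eta .$$

*Then the two laws of $\omega$ are within $3M^{-1/8}$ in total variation.*

*Proof.* By (8), all chunk densities lie in $[1-2M\beta,\,1+4M\beta]$. For $i\in I$, expand the difference of the two chunk densities as a telescoping sum over the $M$ episodes. By (8), its $m$th term is within $8M\beta^2$ of $s_\kappa(z_m)$. The whole difference is therefore within $8M^2\beta^2\le8\beta$ of $\sum_ms_\kappa(z_m)$.

Let $\ell_i=P_i'(A_i(\omega))/P_i(A_i(\omega))$, where $P_i$ and $P_i'$ are the laws of chunk $i$. It follows that $\ell_i\ge1/2$ and

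$$(\ell_i-1)^2\le8\,G(s_\kappa,A_i(\omega))^2+512\beta^2 .$$

By the rectangle property, $P'(\omega)/P(\omega)=\prod_{i\in I}\ell_i$. Also $E_P[\ell_i]=1$, because $\ell_i$ is the likelihood ratio of $\omega$ when only chunk $i$ is changed. Using $x-1-\ln x\le(x-1)^2$ for $x\ge1/2$, and then (11), the Kullback–Leibler divergence between the laws of $\omega$ is

$$\sum_{i\in I}E_P[\ell_i-1-\ln\ell_i]\le16\eta+512B\beta^2\le18\eta .$$

Pinsker's inequality finishes the proof. ∎

Let $I_r$ be the set of chunks read in round $r$, and let $\tau_r$ be the last step of that round. Let $P^r$ be the law in which the chunks of $I_r$ are drawn from $f^{(r)}$ and all others from $f^{(r-1)}$. Under this law, one round of data is too little to start tracking a key of layer $r$ or beyond.

**Lemma 3.** *Let $\kappa$ be in layer $r$ or higher, and fix all other keys. Averaging over $u_\kappa$,*

$$P^r\bigl(\Phi_\kappa(\tau_r)>\eta\bigr)\le5d^{2c+5}M^{-1/8}.$$

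*Proof.* If $\kappa$ is in layer $r$, let $P^-$ be $P^r$ with $\xi_\kappa$ deleted. Otherwise let $P^-=P^r$. By (B2), $P^-$ does not depend on $u_\kappa$.

The chunks of $I_r$ contain at most $qM$ episodes. By (9), the likelihood ratio $L=dP^r/dP^-$ therefore satisfies, for every $u_\kappa$,

$$E_{P^-}[L^2]\le\exp(2w4^w\rho^2qM)\le M^{1/2}.\tag{12}$$

Fix a step $\tau$ and the contents of all chunks other than the one read at that step. The transcript up to $\tau$ is then determined by the at most $p$ memory contents written after reading this chunk. The possible sets $A^\tau$ thus partition the chunk's sample space into at most $2^{pS}$ parts.

The chunk's density is at most 2, so for all $x\ge0$,

$$P^-\bigl(U(A^\tau)<2^{-pS}e^{-x}\bigr)\le2e^{-x}.$$

Consequently,

$$E_{P^-}\bigl[(1+\ln(1/U(A^\tau)))^2\bigr]\le(pS+4)^2\le25d^{4c}.$$

The sets $A^\tau$ are functions of the data alone. Hence Lemma 1 and (11) bound the mean of $\Phi_\kappa(\tau_r)$, under $P^-$ and a uniform $u_\kappa$, by $25d^{4c+9}/M$. By Markov's inequality, it exceeds $\eta$ with probability at most $25d^{4c+9}M^{-3/4}$. Combining this with (12) by the Cauchy–Schwarz inequality proves the lemma. ∎

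### At most one layer per round

Say that an *alarm* occurs at a step $\tau$ of round $r$ if $\Phi_\kappa(\tau)>\eta$ for some key $\kappa$ in layer $r$ or higher. For the analysis, stop the transcript just after the first alarm. Stopping at such an event is in the spirit of Raz's (2016) truncated paths.

One step increases $\Phi_\kappa$ by at most $M^2\beta^2\le\eta$. The stopped transcript therefore has the following property.

> **(B3)** If $\kappa$ is in layer $\lambda$, then $\Phi_\kappa\le2\eta$ throughout rounds $1,\dots,\lambda$.

Fix the keys and a round $r$, and consider the stopped transcript up to the end of round $r$. We change the true law of the data into $P^r$ in two phases.

First, remove the signals of layers $r,\dots,K$ from all chunks, one at a time. Each set $A_i(\omega)$ is either one of the $A^\tau$, with different chunks giving different steps, or the whole space. In the latter case $G=0$. So (B3) gives the hypothesis of Lemma 2 for each removal.

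Second, remove the signals of layer $r-1$ from the chunks outside $I_r$. These chunks are not read in round $r$, so their sets $A_i(\omega)$ were determined by the end of round $r-1$. Again (B3) allows us to apply Lemma 2. When $r=1$ these chunks have not been read at all, and removing $s_0$ from them changes nothing.

The total change in the law of the stopped transcript is at most $3d^2M^{-1/8}$.

A first alarm in round $r$ implies $\Phi_\kappa(\tau_r)>\eta$ in the unstopped run, for some $\kappa$ in layer $r$ or higher. Now average over the keys, and apply Lemma 3 with a union bound. Under the true law,

$$P(\text{first alarm in round }r)\le3d^2M^{-1/8}+5d^{2c+7}M^{-1/8}\le8d^{2c+7}M^{-1/8}.$$

Summing over $R\le d^2$ rounds, the probability of any alarm is at most $8d^{2c+9}M^{-1/8}$.

Next apply only the first phase, with $r=R$. It replaces $f$ by $f^{(R)}$ in every chunk and changes the law of the stopped transcript by at most $3d^2M^{-1/8}$. In the absence of an alarm, the stopped transcript is the full one.

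The joint law of the keys and the returned policy is therefore within total variation

$$9d^{2c+9}M^{-1/8}=9d^{9-4c}\le d^{-2}\tag{13}$$

of the law obtained by running the learner on data from $f^{(R)}$.

### The return

Suppose that the data come from $f^{(R)}$. By (B2), the keys in layers above $R$ are independent of the policy and of the other keys.

Consider a stage with $tb>R$. Condition on the policy and on all keys except those in the last level of stage $t$. Averaging over those keys replaces $\psi_t$ by $M^{-1}\sum_u\chi_u$, which has $L^2(U)$ norm $M^{-1/2}$. The expectation of $2E_x[\pi_t(x)\psi_t(x)]$ is thus at most $2M^{-1/2}$.

For each of the remaining stages, this quantity is at most 1. There are at most $R/b$ of them, and they have the smallest weights $\gamma^{H-t}$ in (4). Together they carry at most a fraction $R/K$ of the total weight.

Since $J(\pi)/J^*\in[-1,1]$, (13) gives, under the true law,

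$$\frac{E[J(\pi)]}{J^*}\le\frac RK+2M^{-1/2}+2d^{-2}\le\frac RK+\frac1d .$$

Together with (10), this proves Proposition 2. ∎
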